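# Computing the whole Pareto front of a semianalytic multiobjective problem from polylogarithmically many function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many function evaluations are needed, asymptotically, to compute the entire Pareto front of a problem with $m\ge2$ continuous semianalytic objectives on a box in $\mathbb R^n$. The class contains every sum of a real analytic term and a continuous semialgebraic term. No convexity, differentiability or nondegeneracy is assumed. We construct one deterministic, parameter-free method that sees only exact objective values. On every such problem it recovers the front, together with decisions attaining it, to accuracy $\epsilon$ from $O(\log^{d}(1/\epsilon))$ values, where $d=\min\{m-1,n\}$. The exponent $d$ is optimal for deterministic methods, even on analytic strongly convex problems with derivatives of any fixed order available. For $C^\infty$ strongly convex problems, no deterministic method has a polylogarithmic bound. The constants depend on the problem, and the computation between evaluations is not counted.

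## 1 Introduction

We study the multiobjective optimization problem
$$
\min_{x\in X}\ F(x)=(F_1(x),\dots,F_m(x))^T,\qquad X=[-1,1]^n,\quad m\ge2, \tag{MOP}
$$
where each $F_j$ is continuous and semianalytic (Definition 2.1). The main examples are multiobjective composite optimization problems (MCOPs), in which
$$F_j=f_j+g_j,$$
with $f_j$ real analytic near $X$ and $g_j$ continuous and semialgebraic. Thus $g_j$ may be an $\ell_1$, group or nuclear norm, a piecewise polynomial nonconvex penalty, or the support function of a polytope, as in robust optimization.

Descent methods for multiobjective problems go back to Fliege and Svaiter [13]. Tanabe et al. [22] treated composite objectives by a proximal gradient method, and Ansary [1] introduced a Newton-type version. Jiang [15] proposed a nonmonotone proximal quasi-Newton algorithm and studied its superlinear convergence under strong convexity, continuity of the Hessians and the Dennis–Moré condition. Chen and Yang [6] have since developed second-order methods that need only one matrix. All these composite methods take the $g_j$ in explicit form. When the nonsmoothness is hidden in an oracle, superlinear methods are known for scalar problems under growth and structural assumptions [5, 14].

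Such rates concern a single solution, whereas the object of interest is usually the Pareto front. The experiments in [15], for instance, draw the front by restarting from 100 random points. That paper closes by calling for methods that make better use of the nonsmooth terms and that cover nonconvex problems. This raises the question of how fast the *whole* front of a nonsmooth, nonconvex problem can be computed.

Most bounds for fronts are polynomial in $1/\epsilon$. This is true of the size of approximate Pareto sets [19], of Newton path following on a grid of weights [2], and of the stationarity bounds for front reconstruction methods [7, 8]. It is unavoidable if the front is represented by evaluated points, since covering a $d$-dimensional front takes order $\epsilon^{-d}$ of them. The closest earlier result known to us is that of Dong, Grigas and Gupta [10]. They learn the solution path of a smooth, strongly convex problem with one parameter in $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$ stochastic gradient steps, provided the path is analytic. The Pareto sets of composite problems typically have corners, and without convexity they may be disconnected.

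In this paper we settle the asymptotic evaluation complexity of (MOP) for deterministic methods. Put
$$d=\min\{m-1,n\}.$$

First, we give a method that uses only exact values of $F$ and has no parameters. For every continuous semianalytic $F$ there is $c>0$ such that, for all large $N$, it determines the front and decisions attaining it from $N$ values with error at most $\exp(-cN^{1/d})$ (Theorem 5.1). It is not told the splitting $f_j+g_j$ or the location of any kink. With two objectives, the entire global front therefore converges linearly in the number of evaluations.

Second, no deterministic method has a better exponent, even for analytic strongly convex objectives and with access to derivatives. For $C^\infty$ strongly convex objectives, no rate of this form is possible at all (Theorem 6.1). The speed comes from piecewise analytic structure, and losing convexity, smoothness or derivatives does not change the exponent.

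These are statements about oracle complexity. The constants depend on $F$ and can be enormous, and we do not bound the work between evaluations. Unlike the method of [10], ours is not proposed for practical use as it stands.

Several ingredients are borrowed. Recovering a nonsmooth function by treating its graph as a set appears in Marx et al. [17]. Our sampling rule is modelled on the greedy use of the power function in kernel interpolation [9], and we count samples by the determinant method of Bombieri and Pila [4]. The final parameter is removed by Lepski's rule [16], and the lower bound uses a resisting oracle [18]. The main new step shows that the sampling rule identifies the correct branch of each objective throughout a shrinking neighborhood of the solutions, including regions too thin to have been sampled.

Section 2 collects preliminaries and constructs the set of solutions to be computed. Section 3 develops the sampling rule, and Section 4 states the method. Section 5 proves its rate, Section 6 proves the lower bounds, and Section 7 concludes.

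## 2 Preliminaries

We write $\Lambda_m=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the maximum norm on $\mathbb R^q$ or $\mathbb C^q$, and $\operatorname{dist}$ and the Hausdorff distance $\mathrm d_H$ refer to this norm. Put
$$D(z,\rho)=\{z'\in\mathbb C^q:\|z'-z\|<\rho\},\qquad U(T,r)=\{x\in X:\operatorname{dist}(x,T)\le r\}.$$
If $h$ is holomorphic on $D(z,\rho)$ and $|h|\le1$, the Schwarz lemma gives
$$|h(z')-h(z)|\le 2\|z'-z\|/\rho,\qquad z'\in D(z,\rho). \tag{1}$$

A point $x^*\in X$ is *Pareto optimal* if no $x\in X$ has $F(x)\le F(x^*)$ componentwise and $F(x)\ne F(x^*)$. It is *weakly Pareto optimal* if no $x\in X$ has $F_j(x)<F_j(x^*)$ for all $j$. The *Pareto front* $\mathcal P$ is the set of values of $F$ at Pareto optimal points. By compactness, $\mathcal P+\mathbb R^m_+=F(X)+\mathbb R^m_+$. We measure the error of an approximate front $B\subset\mathbb R^m$ by
$$\operatorname{err}(B)=\mathrm d_H\big(B+\mathbb R^m_+,\ F(X)+\mathbb R^m_+\big).$$

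**Definition 2.1** ([3]). A set $A\subset\mathbb R^q$ is *semianalytic* if every point of $\mathbb R^q$ has a neighborhood in which $A$ is a finite union of sets $\{g=0,\ h_1>0,\dots,h_l>0\}$, with $g$ and the $h_i$ real analytic there. A function on $X$ is semianalytic if its graph is.

If $\Phi$ is an analytic map defined near $X$ and $g$ is a continuous semialgebraic function, then $g\circ\Phi$ is continuous and semianalytic on $X$. To see this, substitute $\Phi$ into the polynomial conditions describing the graph of $g$. This covers the MCOPs above, maxima of finitely many analytic functions, and eigenvalues of analytic symmetric matrices.

We use the standard properties of globally subanalytic sets, called *definable* below. A map or a family of sets is definable if its graph is.

**Theorem 2.1** ([11], [12]).

(a) Semialgebraic sets and bounded semianalytic sets are definable. So is every set described from definable sets by finitely many Boolean operations and real quantifiers.

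(b) The members of a definable family have a uniformly bounded, finite number of connected components. A definable subset of $\mathbb R$ is a finite union of points and intervals. A bounded definable function on $(0,1)$ has a limit at $0$.

(c) Definable maps do not increase dimension, and injective ones preserve it. A nonempty definable $A\subset\mathbb R^q$ satisfies $\dim(\overline A\setminus A)<\dim A$, and $\dim A<q$ if and only if $A$ has measure zero. If $W_i$ is the set of points over which a coordinate projection of $A$ has a fiber of dimension $i$, then $W_i$ is definable and $\dim A=\max_i(i+\dim W_i)$.

(d) If $b:W\times(0,1)\to(0,\infty)$ is definable, there is $\nu$ such that, for each $w\in W$, we have $b(w,r)>r^\nu$ for all sufficiently small $r$.

(e) If $g,h$ are continuous and definable on a compact set and $g$ vanishes wherever $h$ does, then $|g|\le C|h|^\alpha$ for some $C,\alpha>0$. In particular, continuous definable functions on $X$ are Hölder continuous.

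Hironaka's uniformization theorem says that a compact definable set is the analytic image of a compact analytic manifold of the same dimension. Covering the manifold by small charts, and adding dummy variables if necessary, gives the following form.

**Theorem 2.2** ([3, Theorem 0.1]). Let $A\subset\mathbb R^q$ be compact and definable with $\dim A\le l$, and let $\beta>0$. There are finitely many holomorphic maps $\pi:D(0,3)\subset\mathbb C^l\to\mathbb C^q$, sending real points into $A$ and having images of diameter at most $\beta$, such that the sets $\pi([-1,1]^l)$ cover $A$.

We say that a property of $(t_0,\dots,t_l)\in(0,1)^{l+1}$ holds *eventually* if it holds for all small $t_0$, then all small $t_1$, and so on, where each threshold may depend on the preceding variables. By Theorem 2.1(b) and induction, a definable property either holds eventually or fails eventually.

**Lemma 2.1.** If a definable property holds eventually, there is $p_0$ such that it holds whenever $t_0\le1/p_0$ and $t_{i+1}\le t_i^{p_0}$ for $0\le i<l$.

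*Proof.* The case $l=0$ is clear. For $l\ge1$, let $b(t_0,\dots,t_{l-1})$ be the supremum of those $c\in[0,1]$ for which the property holds for all $t_l\in(0,c)$. Then $b$ is definable and eventually positive. Replace its zero values by $1$ and apply Theorem 2.1(d) in the variable $t_{l-1}$. This gives $\nu$ such that $b>t_{l-1}^\nu$ holds eventually. Apply the induction hypothesis to this inequality and take $p_0\ge\nu$. ∎

The weakly Pareto optimal points may form a set of dimension greater than $m-1$, so we need to break ties. For a continuous $G:X\to\mathbb R^m$ and a nonempty compact $T\subset X$, consider the tilted Pascoletti–Serafini subproblem [20]
$$\min_{x\in T}\ \max_{j\in\Lambda_m}\big(G_j(x)-v_j\big)+\langle a,x\rangle. \tag{2}$$
Let $M(G,T,a,\tau)$ be the set of points of $T$ that solve (2) to within $\tau$ in value for at least one $v\in\mathbb R^m$.

It suffices to take $v$ in the compact $(m-1)$-dimensional set
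$$V=\{v\in[0,L]^m:\min_jv_j=0\},\qquad L=1+2\max_X\|G\|.$$
Indeed, subtracting $\min_jv_j$ from every entry changes the objective by a constant, and then truncating the entries at $L$ does not change it. Hence $M(G,T,a,\tau)$ is nonempty and compact. We abbreviate
$$M(a,\tau)=M(F,X,a,\tau),\qquad \phi_v=\max_j(F_j-v_j).$$

**Theorem 2.3.** Suppose the $F_j$ are continuous and semianalytic. There is a nonempty compact definable set $Y^*\subset X$ with the following properties.

(a) $\dim Y^*\le d$.

(b) There is $p_0$ such that $M(a,0)$ and $M(a,\tau)$ are both within Hausdorff distance $t$ of $Y^*$ whenever $t\le1/p_0$ and each later term of the positive sequence $t,a_1,\dots,a_n,\tau$ is at most the $p_0$-th power of the preceding one.

(c) Every point of $Y^*$ is weakly Pareto optimal, $Y^*$ contains a minimizer over $X$ of every $\phi_v$, and $\mathcal P\subset F(Y^*)$.

*Proof.* Let $(A_t)_{0<t<1}$ be a definable family of nonempty compact subsets of $X$. The functions $\operatorname{dist}(\cdot,A_t)$ converge pointwise as $t\downarrow0$, by Theorem 2.1(b). They are 1-Lipschitz, so they converge uniformly. Thus $A_t$ has a compact Hausdorff limit $A_0$, which depends definably on any further parameters. If $\dim A_t\le m-1$ for $t<t'$, then $A=\{(t,x):0<t<t',\ x\in A_t\}$ has dimension at most $m$. Since $\{0\}\times A_0\subset\overline A\setminus A$, we get $\dim A_0\le m-1$.

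We may therefore define
$$Y^*=\lim_{a_1\downarrow0}\ \lim_{a_2\downarrow0}\cdots\lim_{a_n\downarrow0}M(a,0).$$

(a) Fix $v$. If $x$ minimizes $\phi_v+\langle a,\cdot\rangle$ and $x'$ minimizes $\phi_v+\langle a',\cdot\rangle$, adding the two optimality inequalities gives $\langle a-a',x-x'\rangle\le0$. Hence the Minty map $(a,x)\mapsto x-a$ is injective on such pairs, and they form a set of dimension at most $n$. The corresponding triples $(v,a,x)$ with $v\in V$ form a set of dimension at most $m-1+n$. By Theorem 2.1(c), the definable set $\{a:\dim M(a,0)\ge m\}$ has measure zero.

A definable set that eventually contains $a$ has positive measure, by Fubini's theorem. So $\dim M(a,0)\le m-1$ eventually. Each of the $n$ limits preserves this bound, and $\dim Y^*\le n$ is trivial.

(b) By compactness of $V\times X$, the compact sets $M(a,\tau)$ decrease to $M(a,0)$ as $\tau\downarrow0$. The assertion therefore holds eventually in $(t,a_1,\dots,a_n,\tau)$, and Lemma 2.1 applies.

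(c) Choose $a^i\to0$ with $M(a^i,0)\to Y^*$. By compactness of $V$, each point of $Y^*$ minimizes some $\phi_v$, so it is weakly Pareto optimal. Conversely, for fixed $v$, a cluster point of minimizers of $\phi_v+\langle a^i,\cdot\rangle$ lies in $Y^*$ and minimizes $\phi_v$. If $v\in\mathcal P$, such a point $x$ has $F(x)\le v$, and hence $F(x)=v$. ∎

**Remark 2.1.** If every $F_j$ is strictly convex, weak Pareto optimality implies Pareto optimality, and every $\phi_v$ has a unique minimizer. In that case $Y^*$ is exactly the set of Pareto optimal points.

## 3 The Sampling Rule

A semianalytic function need not be analytic, but its graph locally satisfies an analytic equation. For example, the graph of $\max\{f_1,f_2\}$ satisfies $(y-f_1(x))(y-f_2(x))=0$. Each evaluation places a linear constraint on this unknown equation. The following quantity measures how strongly those constraints force the equation to hold at a new point.

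**Definition 3.1.** For a finite set $S\subset\mathbb R^{n+1}$, a radius $\rho>0$ and $z\in\mathbb R^{n+1}$, let
$$\Pi_S^\rho(z)=\sup\big\{|h(z)|:\ h\text{ is holomorphic on }D(z,\rho),\ |h|\le1,\ h=0\text{ on }S\cap D(z,\rho)\big\}.$$

Clearly $0\le\Pi_S^\rho\le1$, $\Pi^\rho_\emptyset=1$, and $\Pi^\rho_S$ does not increase when $S$ grows. We shall evaluate an objective at $x$ when $\Pi_S^\rho(x,y)$ is large for *every* value $y$ still considered possible. The first lemma bounds how often this can happen near a set of dimension $d$.

**Lemma 3.1.** Let $A\subset\mathbb R^{n+1}$ be compact and definable with $\dim A\le d$. Fix $\rho>0$ and an integer $K\ge1$. There is $C$ such that, for $0<\delta\le1/2$, every real sequence $z_1,\dots,z_N$ satisfying
$$\operatorname{dist}(z_i,A)\le\delta,\qquad \Pi^\rho_{\{z_1,\dots,z_{i-1}\}}(z_i)>\delta^K\qquad(1\le i\le N)$$
has length $N\le C\log^d(1/\delta)$.

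*Proof.* Choose a function $h_i$ as in Definition 3.1 with $|h_i(z_i)|>\delta^K$. By (1), the points are at mutual distance at least $\rho\delta^K/2$. This bounds $N$ when $\delta$ is bounded away from zero. We may therefore assume that $\delta$ is small, and in particular that $\delta\le\rho/4$.

Apply Theorem 2.2 with $l=d$ and $\beta=\rho/4$. It suffices to count, for one chart $\pi$, the points of the form $z_i=\pi(u_i)+w_i$ with $u_i\in[-1,1]^d$ and $\|w_i\|\le\delta$. For these indices,
$$H_i(u,w)=h_i(\pi(u)+w)$$
is holomorphic and bounded by $1$ on $\{\|u\|<3,\ \|w\|<\rho/2\}$. By Cauchy's estimates, its coefficient of $u^\mu w^\lambda$ has modulus at most $3^{-|\mu|}(2/\rho)^{|\lambda|}$.

Put $J=4K+1$, $E=\lceil J\log_2(1/\delta)\rceil$ and $R=E^dJ^{n+1}$. Retain the monomials with $|\mu|<E$ and $|\lambda|<J$, of which there are at most $R$. For $\|u\|\le1$ and $\|w\|\le\delta$, the omitted terms sum in modulus to at most
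$$3^d2^{n+1}\big(2^{-E}+(4\delta/\rho)^J\big)\le\delta^{4K},$$
provided $\delta$ is small.

Suppose that the chart has $2R$ points, and form the $2R\times2R$ matrix $\mathbf H$ with entries $h_i(z_j)=H_i(u_j,w_j)$. Since $h_i(z_j)=0$ for $j<i$, we have $|\det\mathbf H|>\delta^{2RK}$. On the other hand, $\mathbf H$ differs entrywise by at most $\delta^{4K}$ from a matrix of rank at most $R$. Its $R$ smallest singular values are thus at most $2R\delta^{4K}$, and the others are at most $2R$. Hence
$$\delta^{2RK}<(2R)^{2R}\delta^{4RK},$$
that is, $2R\delta^K>1$. This is false for small $\delta$, because $R=O(\log^d(1/\delta))$. So each chart has fewer than $2R$ points. ∎

For the rest of this section, $\varphi:X\to\mathbb R$ is continuous and semianalytic, with graph $\Gamma$. A small value of $\Pi^\rho_S(x,y)$ does not imply that $y$ is near $\varphi(x)$, because $y$ may lie near another branch of the equation. The next lemma makes this alternative quantitative.

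**Lemma 3.2.** There are constants $\rho_0,C>0$ and $\alpha\in(0,1]$, and a continuous definable function $\sigma:X\to[0,1]$ whose zero set has measure zero, with the following property. Let $S\subset\Gamma$ be finite, $0<\rho\le\rho_0$, $x\in X$ and $|y-\varphi(x)|\le\rho_0$. If $\Pi^\rho_S(x,y)\le\eta\le1$, then
$$|y-\varphi(x)|\le C\eta^\alpha\qquad\text{or}\qquad|y-\varphi(x)|\ge\sigma(x)-C\eta^\alpha. \tag{3}$$

*Proof.* Describe $\Gamma$ as in Definition 2.1 on a cube about one of its points. Since $\Gamma$ has empty interior, $g\not\equiv0$ for each nonempty piece. The product of these $g$ is a nonzero analytic function vanishing on $\Gamma$ in that cube.

By compactness, $\Gamma$ is covered by finitely many polydiscs $D(z_i,r_i)$, with $z_i\in\Gamma$, for which there is a holomorphic $P_i\not\equiv0$ on $D(z_i,4r_i)$ that is bounded by $1$ and vanishes on $\Gamma\cap D(z_i,4r_i)$. Put $\rho_0=\min_ir_i$ and
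$$Z=\bigcup_i\{z\in\mathbb R^{n+1}:\|z-z_i\|\le2r_i,\ P_i(z)=0\}.$$
This set is compact and definable, and $\dim Z\le n$. Define
$$\sigma(x)=\min\big\{1,\ \operatorname{dist}\big((x,\varphi(x)),Z\setminus\Gamma\big)\big\},$$
with $\sigma=1$ if $Z\setminus\Gamma$ is empty. Its zero set is the projection of $\Gamma\cap\overline{Z\setminus\Gamma}$, which has dimension less than $n$ by Theorem 2.1(c).

The point $z=(x,y)$ satisfies $\|z-z_i\|\le2r_i$ for some $i$. Then $P_i$ competes in the supremum defining $\Pi_S^\rho(z)$, so $|P_i(z)|\le\eta$. Theorem 2.1(e), applied on each of the finitely many closed cubes, gives $z'\in Z$ with $\|z-z'\|\le C_1\eta^{\alpha_1}$. If $z'\in\Gamma$, the Hölder continuity of $\varphi$ gives the first alternative in (3). Otherwise $\sigma(x)\le|y-\varphi(x)|+C_1\eta^{\alpha_1}$, which gives the second. ∎

Where $\sigma$ is large, a rough estimate of $\varphi$ excludes the second alternative. We now show that such points control all the others.

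**Lemma 3.3.** Let $\sigma$ be as in Lemma 3.2, and let $Y\subset X$ be nonempty, compact and definable. There are $\nu,\gamma>0$ and $r_0\in(0,1)$ such that the following hold for $0<r\le r_0$.

(a) Every closed cube of side $r$ in $X$ contains a point with $\sigma\ge r^\nu$.

(b) For every $\beta>0$, each connected component of $\{x\in U(Y,r):\sigma(x)\ge\beta\}$ contains a point with $\sigma\ge r^\nu$.

(c) Let $z_0\in\Gamma$, and let $h$ be holomorphic on $D(z_0,r)$ with $|h|\le1$. If $|h|\le\eta$ at all points $(x,\varphi(x))\in D(z_0,r)$ with $\sigma(x)\ge r^\nu$, then $|h(z_0)|\le\eta^\gamma$.

*Proof.* In each part we construct a positive definable function $b(r)$ for which the assertion holds with $b(r)$ in place of $r^\nu$. Theorem 2.1(d) then completes the proof.

(a) Let $b(r)$ be the minimum, over the cubes, of the maximum of $\sigma$ on the cube. It is positive by continuity and compactness.

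(b) Each local maximum value of $\sigma$ on $U(Y,r)$ is its maximum on the intersection of $U(Y,r)$ with some rational box. These values therefore form a countable definable subset of $\mathbb R$, which must be finite. Let $b(r)$ be the least positive one. It exists because $U(Y,r)$ has interior points.

The set in (b) is compact and has finitely many components, so each component is compact and relatively open in it. A maximizer of $\sigma$ on a component is thus a local maximizer on $U(Y,r)$. Its value is positive, and hence at least $b(r)$.

(c) Apply Theorem 2.2 to $\Gamma$ with $l=n$, and let $\xi$ denote the first $n$ components of a chart $\pi$. If the Jacobian determinant of $\xi$ vanishes identically, then $\xi([-1,1]^n)$ has measure zero. Discard these charts. The remaining compact sets $\xi([-1,1]^n)$ cover a dense subset of $X$, and hence all of $X$. For each remaining chart, $\xi$ is a local diffeomorphism outside a null set, so the zero set of $\sigma\circ\xi$ in $[-2,2]^n$ is null.

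Let $L\ge1$ be a common Lipschitz constant of the charts on $\overline{D(0,2)}$. Fix a chart, $u\in[-1,1]^n$ and $r\in(0,1)$, and consider real vectors $w$ with $\|w\|\le r/(2L)$. By Fubini's theorem, for almost every $w$ the set
$$\{t\in[0,1]:\sigma(\xi(u+tw))=0\}$$
is null. By Theorem 2.1(b), it then has at most $N_0$ points, where $N_0$ is independent of the chart and of $u,w,r$. Its complement contains a closed interval $I\subset[0,1]$ of length $\ell_0=1/(2N_0+2)$. By continuity and compactness,
$$b(r)=\min_{\pi,\,u}\ \max_{w,\,I}\ \min_{t\in I}\ \sigma(\xi(u+tw))>0,$$
where $I$ runs over the closed subintervals of $[0,1]$ of length $\ell_0$.

Write $z_0=\pi(u)$ and take maximizing $w$ and $I$. For complex $|t|<2$, the point $\pi(u+tw)$ lies in $D(z_0,r)$. So $\psi(t)=h(\pi(u+tw))$ is holomorphic and bounded by $1$ on that disc, and $|\psi|\le\eta$ on $I$. The two-constants theorem [21] gives $|\psi(0)|\le\eta^\gamma$ for some $\gamma>0$. The exponent can be chosen to depend only on $\ell_0$, since every such $I$ contains one of finitely many fixed intervals. ∎

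It is essential in (b) that $\nu$ does not depend on $\beta$. However closely two branches approach each other, each region in which they are separated reaches a point where a rough estimate tells them apart.

## 4 A Graph Sampling Method for the Pareto Front

For an integer $p\ge2$, put
$$\epsilon_i=2^{-p^i},\qquad\rho=\epsilon_1,\qquad a^k=(\epsilon_{k+2},\dots,\epsilon_{k+n+1})\in\mathbb R^n.$$
Thus $\epsilon_{i+1}=\epsilon_i^p$. Let $\mathcal G_p$ be the set of maps $G:X\to\mathbb R^m$ such that $\|G(x)-G(x')\|\le p\|x-x'\|^{1/p}$ for all $x,x'\in X$. The following algorithm maintains an estimate $Y^k$ of $Y^*$ and a model $G^k$ of $F$ near it.

---

**Algorithm 1** Graph sampling with parameter $p$

**Step 1.** Evaluate $F$ on a finite grid in $X$ that comes within $\epsilon_{n+6}$ of every point of $X$. Choose $G^2\in\mathcal G_p$ equal to $F$ on the grid. Set $Y^2=M(G^2,X,a^1,2\epsilon_{n+4})$ and $k=2$.

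**Step 2.** Output $A^k=\{(x,G^k(x)):x\in Y^k\}$ with *nominal error* $\epsilon_{k-1}$. Set $r=\epsilon_k$, $s=k+n+2$ and $S_1=\dots=S_m=\emptyset$.

**Step 3.** While there are $x\in U(Y^k,5r)$ and $j\in\Lambda_m$ such that
$$\Pi^\rho_{S_j}(x,y)>\epsilon_{s+5}\quad\text{for every }y\text{ with }|y-G^k_j(x)|\le\epsilon_s, \tag{4}$$
evaluate $F$ at one such $x$, and add $(x,F_i(x))$ to $S_i$ for every $i\in\Lambda_m$.

**Step 4.** Choose $G^{k+1}\in\mathcal G_p$ such that, for all $x\in U(Y^k,4r)$ and $j\in\Lambda_m$,
$$|G_j^{k+1}(x)-G^k_j(x)|\le\epsilon_s,\qquad\Pi^{2\rho}_{S_j}\big(x,G^{k+1}_j(x)\big)\le\epsilon_{s+4}. \tag{5}$$

**Step 5.** Set $Y^{k+1}=M\big(G^{k+1},U(Y^k,2r),a^k,2\epsilon_{s+1}\big)$.

**Step 6.** Increase $k$ by one and go to Step 2.

---

All choices are made by an arbitrary fixed rule that depends only on the data collected. If a required model does not exist, the run stops. Only Steps 1 and 3 call the oracle. Every iteration makes at least one call, because $\Pi^\rho_\emptyset=1$.

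Algorithm 1 will turn out to be correct for all sufficiently large $p$. The threshold depends on $F$, so we interleave the runs and compare their outputs.

---

**Algorithm 2** Parameter-free graph sampling

For $N=1,2,\dots$, perform the following steps.

**Step 1.** Write $N=2^{p-2}N'$ with $N'$ odd. Give the run of Algorithm 1 with parameter $p$ its next evaluation, unless it has stopped. Let it proceed until it requests another.

**Step 2.** For each run that has produced an output, let $A_{[p]}$ be its latest output and $e_p$ the nominal error. Call $p$ *consistent* if $\mathrm d_H(A_{[p]},A_{[q]})\le e_p+e_q$ for every such run $q>p$.

**Step 3.** Output $A_N=A_{[p]}$ for a consistent $p$ with least $e_p$. If no run has produced an output, let $A_N=\{0\}$.

---

At any time only finitely many runs have an output, and the one with the largest $p$ is consistent. So $A_N$ is well defined, and it uses at most $N$ values of $F$.

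## 5 Convergence Analysis

Throughout this section the $F_j$ are continuous and semianalytic, $Y^*$ is the set of Theorem 2.3, and
$$A^*=\{(x,F(x)):x\in Y^*\}.$$

Apply Lemmas 3.2 and 3.3 to each $F_j$, with $Y=Y^*$. This gives functions $\sigma_j$ and constants $C,\alpha,\rho_0,\nu,\gamma,r_0$. We take the constants common to all $j$, and such that $\|F(x)-F(x')\|\le C\|x-x'\|^\alpha$. They do not depend on $p$. For large $p$ we have $F\in\mathcal G_p$ and $3\epsilon_1\le\min\{\rho_0,r_0\}$.

For any fixed $C',\alpha',\nu'>0$, all sufficiently large $p$ satisfy
$$C'p\,\epsilon_{i+1}^{\alpha'}<\epsilon_i^{\nu'}\qquad\text{for every }i\ge1, \tag{6}$$
because $\epsilon_{i+1}^{\alpha'}/\epsilon_i^{\nu'}\le2^{-(\alpha'p-\nu')}$ once $\alpha'p\ge\nu'$. We use only finitely many instances of (6).

**Proposition 5.1.** For every sufficiently large $p$, Algorithm 1 completes all its iterations, and for each $k\ge2$,
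$$\mathrm d_H(Y^k,Y^*)\le\epsilon_k,\qquad\|G^k-F\|\le\epsilon_{k+n+2}\ \text{ on }U(Y^*,6\epsilon_k). \tag{7}$$
Iteration $k$ uses at most $C_p\,p^{kd}$ evaluations, where $C_p$ depends on $F$ and $p$ but not on $k$.

*Proof.* Assume (7) for some $k\ge2$. We analyze iteration $k$ in four parts, and verify the case $k=2$ at the end. Let $r=\epsilon_k$ and $s=k+n+2$. By (7), for every $c\ge0$,
$$U(Y^k,cr)\subset U(Y^*,(c+1)r),\qquad U(Y^*,cr)\subset U(Y^k,(c+1)r). \tag{8}$$
In particular,
$$\|G^k-F\|\le\epsilon_s\quad\text{on }U(Y^k,5r). \tag{9}$$
Put $\zeta_1=C\epsilon_{s+5}^\alpha$ and $\zeta_2=C\epsilon_{s+4}^\alpha$. By (6) and $\rho\ge\epsilon_{s+4}$, the following inequalities hold for large $p$, uniformly in $k$:
$$\zeta_1\le\zeta_2\le\epsilon_s,\qquad3\epsilon_s<r^\nu,\qquad r+\epsilon_s\le\rho, \tag{10}$$
$$\epsilon_{s+5}+2\zeta_1/\rho\le\epsilon_{s+4}^{1/\gamma},\qquad3\zeta_2\le\epsilon_{s+3}^\nu,\qquad\zeta_2+2p\,\epsilon_{s+2}\le\epsilon_{s+1}. \tag{11}$$

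*(i) Step 3 uses at most $C_pp^{kd}$ evaluations.* Fix $j$ and consider the evaluations triggered by this index. By (9), the value $y=F_j(x)$ is among those tested in (4). Hence $\Pi^\rho_{S_j}(x,F_j(x))>\epsilon_{s+5}$ at the time of evaluation. This remains true if $S_j$ is reduced to the points previously triggered by $j$.

By (8), Hölder continuity and (6), each point $(x,F_j(x))$ is within $\delta=\epsilon_{k-1}$ of the graph of $F_j$ over $Y^*$. That graph is compact and definable, and has dimension at most $d$. Also $\epsilon_{s+5}=\delta^K$ with $K=p^{n+8}$. Neither $K$ nor $\rho$ depends on $k$, so Lemma 3.1 bounds the number of these evaluations by a constant times $\log^d(1/\epsilon_{k-1})$. Summing over $j$ proves (i).

*(ii) The map $F$ is a feasible choice in Step 4.* The first condition in (5) follows from (9). For the second, fix $j$ and $x_0\in U(Y^k,4r)$, and put $z_0=(x_0,F_j(x_0))$. Let $h$ be any function competing in the definition of $\Pi_{S_j}^{2\rho}(z_0)$.

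Consider a point $(x,F_j(x))\in D(z_0,r)$ with $\sigma_j(x)\ge r^\nu$. Then $x\in U(Y^k,5r)$. Since Step 3 has ended, there is $y$ with
$$|y-F_j(x)|\le2\epsilon_s,\qquad\Pi^\rho_{S_j}(x,y)\le\epsilon_{s+5}.$$
By (10), $\sigma_j(x)-\zeta_1>2\epsilon_s$, which rules out the second alternative in (3). Thus $|y-F_j(x)|\le\zeta_1$.

By (10) again, $D((x,y),\rho)\subset D(z_0,2\rho)$. The restriction of $h$ therefore competes in the definition of $\Pi^\rho_{S_j}(x,y)$, so $|h(x,y)|\le\epsilon_{s+5}$. From (1) and (11),
$$|h(x,F_j(x))|\le\epsilon_{s+5}+2\zeta_1/\rho\le\epsilon_{s+4}^{1/\gamma}.$$
Lemma 3.3(c) now gives $|h(z_0)|\le\epsilon_{s+4}$, as required.

*(iii) Every feasible choice satisfies $\|G^{k+1}-F\|\le\epsilon_{s+1}$ on $U(Y^*,3r)$.* Fix $j$ and put $u=|G^{k+1}_j-F_j|$. By (8), the conditions (5) hold on $U(Y^*,3r)$. Together with (9), they give $u\le2\epsilon_s$ there. By Lemma 3.2, each point of this set satisfies
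$$u\le\zeta_2\qquad\text{or}\qquad u\ge\sigma_j-\zeta_2. \tag{12}$$

Let $W=\{x\in U(Y^*,3r):\sigma_j(x)\ge3\zeta_2\}$. On $W$, the continuous function $u$ takes no value in $(\zeta_2,2\zeta_2)$. By Lemma 3.3(b), each component of $W$ has a point with $\sigma_j\ge(3r)^\nu>3\epsilon_s$. The second alternative in (12) is impossible at that point. By connectedness, $u\le\zeta_2$ on all of $W$.

The set $U(Y^*,3r)$ is a union of boxes whose sides have length at least $3r$. So any of its points $x$ lies in a cube of side $\epsilon_{s+3}$ contained in it. By Lemma 3.3(a) and (11), this cube meets $W$. Since both $F$ and $G^{k+1}$ belong to $\mathcal G_p$,
$$u(x)\le\zeta_2+2p\,\epsilon_{s+3}^{1/p}=\zeta_2+2p\,\epsilon_{s+2}\le\epsilon_{s+1}.$$
This proves (iii). As $6\epsilon_{k+1}\le3r$, it also proves the second half of (7) for $k+1$.

*(iv) $\mathrm d_H(Y^{k+1},Y^*)\le\epsilon_{k+1}$.* Apply Theorem 2.3(b) to the sequence $\epsilon_{k+1},\epsilon_{k+2},\dots,\epsilon_{k+n+2}$. It shows that $M(a^k,0)$ and $M(a^k,\epsilon_s)$ are both within Hausdorff distance $\epsilon_{k+1}$ of $Y^*$.

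By (8), the set $T=U(Y^k,2r)$ contains $M(a^k,0)$. So for every $v$, the function $\phi_v+\langle a^k,\cdot\rangle$ has the same minimum on $T$ as on $X$. Also $T\subset U(Y^*,3r)$, so replacing $F$ by $G^{k+1}$ changes this function by at most $\epsilon_{s+1}$ on $T$. Consequently,
$$M(a^k,0)\subset Y^{k+1}\subset M(a^k,4\epsilon_{s+1})\subset M(a^k,\epsilon_s),$$
which proves (iv).

Finally, $F$ itself is a feasible choice in Step 1, and any choice satisfies $\|G^2-F\|\le2p\,\epsilon_{n+5}\le\epsilon_{n+4}$ on $X$. The argument of (iv), with $k=1$ and $T=X$, gives $\mathrm d_H(Y^2,Y^*)\le\epsilon_2$. Thus (7) holds for $k=2$. ∎

We can now prove the main result.

**Theorem 5.1.** Suppose $m\ge2$ and $F_1,\dots,F_m$ are continuous and semianalytic on $X$. Let $d=\min\{m-1,n\}$. Let $A_N$ be the output of Algorithm 2, computed from at most $N$ exact values of $F$, and let $B_N$ be its projection to $\mathbb R^m$. There are $c>0$ and $N_0$, depending on $F$, such that
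$$\operatorname{err}(B_N)\le\mathrm d_H(A_N,A^*)\le\exp(-cN^{1/d})\qquad\text{for all }N\ge N_0.$$
In particular, all outputs after $O(\log^d(1/\epsilon))$ evaluations are accurate to $\epsilon$.

*Proof.* The first inequality follows from $\mathcal P\subset F(Y^*)\subset F(X)$.

By (7), Hölder continuity and (6), there is $\bar p$ such that every run with $p\ge\bar p$ satisfies Proposition 5.1 and
$$\mathrm d_H(A^k,A^*)\le\max\{\epsilon_k,\ \epsilon_{k+n+2}+C\epsilon_k^\alpha\}\le\epsilon_{k-1}\qquad(k\ge2).$$
The nominal errors of these runs are therefore true error bounds. By the triangle inequality, each of them is consistent whenever it has an output.

Take $N$ so large that run $\bar p$ has an output, and let $p$ be the run selected by Algorithm 2. Then $e_p\le e_{\bar p}$. If $p\ge\bar p$, the error of $A_N$ is at most $e_p$. If $p<\bar p$, consistency gives
$$\mathrm d_H(A_N,A^*)\le\mathrm d_H(A_{[p]},A_{[\bar p]})+e_{\bar p}\le e_p+2e_{\bar p}.$$
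In both cases the error is at most $3e_{\bar p}$.

Run $\bar p$ has received at least $\lfloor2^{1-\bar p}N\rfloor$ evaluations. Suppose it is in iteration $k$. Summing the bounds of Proposition 5.1 and adding the fixed cost of Step 1 gives $N\le C'\bar p^{\,(k-1)d}$, with $C'$ independent of $N$. Hence
$$e_{\bar p}=2^{-\bar p^{\,k-1}}\le2^{-(N/C')^{1/d}},$$
and the theorem follows. ∎

The output also answers every reference-point preference without further evaluations.

**Corollary 5.1.** Under the assumptions of Theorem 5.1, there is $c'>0$ such that the following holds for all large $N$, simultaneously for all $v\in\mathbb R^m$. If $(x,y)\in A_N$ minimizes $\max_j(y_j-v_j)$, then
$$\phi_v(x)\le\min_X\phi_v+\exp(-c'N^{1/d}).$$

*Proof.* Put $e=\mathrm d_H(A_N,A^*)$. Theorem 2.3(c) gives $\max_j(y_j-v_j)\le\min_X\phi_v+e$. Hölder continuity gives $\|F(x)-y\|\le e+Ce^\alpha$. Now apply Theorem 5.1. ∎

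**Remark 5.1.** The dependence of $N_0$ on $F$ cannot be removed. After any finite number of evaluations, one can subtract a narrow piecewise linear spike from all objectives without changing the data. For the same reason, no stopping test is valid on the whole class.

## 6 Lower Bounds

We now allow a stronger oracle and restrict to smooth, strongly convex problems.

**Theorem 6.1.** Let $m\ge2$, $n\ge1$, $\ell\ge1$ and $d=\min\{m-1,n\}$. Consider any deterministic method that adaptively chooses points of $X$, receives the value and all derivatives of $F$ up to order $\ell$ there, and outputs a nonempty set $B_N\subset\mathbb R^m$ after $N$ calls.

(a) There is a problem whose objectives are analytic near $X$ and strongly convex on $X$, and for which $\operatorname{err}(B_N)\ge\exp(-CN^{1/d})$ for infinitely many $N$. Here $C$ depends only on $d$ and $\ell$.

(b) There is a problem whose objectives are $C^\infty$ and strongly convex on $X$, and for which $\operatorname{err}(B_N)\ge\frac14\exp(-\log^2N)$ for infinitely many $N$.

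*Proof.* Write $x'$ for the first $d$ coordinates of $x$, and put $Q=[-1,1]^d$. Since $m\ge d+1$, we can choose $b_1,\dots,b_m\in\mathbb R^d$ whose convex hull contains $[-2,2]^d$. Call a smooth function $q$ on $Q$ *small* if $\|\nabla q\|\le1$ and $\nabla^2q\succeq-\frac12I$. For small $q$, the objectives
$$F^q_j(x)=\tfrac12\langle x,x\rangle+q(x')-\langle b_j,x'\rangle,\qquad j\in\Lambda_m,$$
are strongly convex. Put $\mathcal U(q)=F^q(X)+\mathbb R^m_+$.

Suppose $q$ and $q+w$ are small and $w(u)=\zeta>0$ at some $u\in Q$. Choose weights $\lambda_j\ge0$ with sum $1$ and $\sum_j\lambda_jb_j=u+\nabla(q+w)(u)$. The gradient of the convex function $\langle\lambda,F^{q+w}\rangle$ vanishes at $(u,0)$. Hence
$$\min_X\langle\lambda,F^{q+w}\rangle=\langle\lambda,F^q(u,0)\rangle+\zeta\ge\min_X\langle\lambda,F^q\rangle+\zeta,$$
and therefore
$$\mathrm d_H\big(\mathcal U(q),\mathcal U(q+w)\big)\ge\zeta. \tag{13}$$

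Next, given $N$ points of $Q$, we construct $w\ge0$ that vanishes at them together with its derivatives up to order $\ell$, and has a prescribed maximum $\zeta_N$ on $Q$. Put $E=\lceil N^{1/d}\rceil$, so that $(E+1)^d>N$.

For (a), linear algebra gives a real polynomial $R$, of degree at most $E$ in each variable, that vanishes at the points and has $\max_Q|R|=1$. Bernstein's growth lemma [21], applied in each variable, gives $|R|\le(2+\sqrt5)^{dE}\le5^{dE}$ on $D(0,2)$. Take
$$\zeta_N=6^{-2\ell dE},\qquad w=\zeta_NR^{2\ell}.$$
Then $|w|\le(5/6)^{2\ell dE}$ on $D(0,2)$.

For (b), divide $Q$ into $(E+1)^d$ equal cubes. One of them has none of the points in its interior. Let $w$ be a rescaled copy of a fixed smooth bump function supported in that interior, with height $\zeta_N=\exp(-\log^2N)$.

In both cases, each derivative of $w$ of fixed order tends to zero on $Q$ as $N\to\infty$, uniformly in the given points. We can therefore fix $N_1<N_2<\cdots$ with $\zeta_{N_{i+1}}\le\zeta_{N_i}/5$, such that for $N=N_i$ all partial derivatives of $w$ of order at most $i+1$ are bounded by $2^{-i}/(2d)$. In case (a) we also require $|w|\le2^{-i}$ on $D(0,2)$. Any sum containing at most one such function for each $i$ is small. It is analytic near $Q$ in case (a), and $C^\infty$ in case (b).

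Set $q_0=0$. Given $q_{i-1}$, run the method on $F^{q_{i-1}}$ for $N_i$ calls, and construct $w_i$ from the projections of the query points to $Q$. The method receives the same answers for $q_{i-1}$ and $q_{i-1}+w_i$, so it gives the same output. By (13), that output has error at least $\zeta_{N_i}/2$ for one of the two functions. Call this function $q_i$.

Let $q=\lim_iq_i$. No later perturbation changes the first $N_i$ answers, and
$$\max_Q|q-q_i|\le\sum_{i'>i}\zeta_{N_{i'}}\le\zeta_{N_i}/4.$$
Thus, on the problem $F^q$, we have $\operatorname{err}(B_{N_i})\ge\zeta_{N_i}/4$ for every $i$. Substituting the two choices of $\zeta_N$ proves (a) and (b). ∎

## 7 Conclusions

For $m\ge2$ continuous semianalytic objectives on a box, one deterministic method recovers the entire Pareto front from $O(\log^{\min\{m-1,n\}}(1/\epsilon))$ exact function values, with a constant depending on the problem. No deterministic method improves the exponent. The result covers nonconvex composite problems with analytic smooth terms and continuous semialgebraic nonsmooth terms, even when both are hidden in the oracle.

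Three questions remain open. The first is whether the same rate can be reached with polylogarithmic arithmetic work and moderate constants. The second is how much evaluation error can be tolerated. The third is whether the theorem extends to all continuous subanalytic objectives, such as worst cases over analytic uncertainty sets. Their graphs need not satisfy a local analytic equation, so Lemma 3.2 would need a replacement.
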